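# Universal Orderings for Spanning-Forest Diversity under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraints, the farthest-first traversal orders a dataset so that every prefix is approximately optimal for many diversity measures at once. We prove that such an ordering exists under every matroid constraint, in every finite metric space. Let $w_t(X)$ be the minimum weight of a spanning forest of $X$ with $t$ trees. We show that some base can be ordered so that, for all $t<k$ with $k$ at most the rank, its first $k$ points achieve at least $1/6$ of the largest $w_t$ of an independent $k$-set. If $k$ is fixed in advance, the factor is $1/4$. Given an independence oracle, a deterministic polynomial-time algorithm finds an ordering with factor $1/170$. Each prefix is then simultaneously a constant-factor approximation for minimum distance, spanning tree weight, tour length, and every nonnegative, nondecreasing, symmetric, concave function of the minimum spanning tree's edge lengths. We also show that, for some constant $c>0$, approximating the tree or the tour objective within $1/2-c$ is NP-hard under partition matroids.

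## 1 Introduction

A common way to summarize a dataset is to select a few elements that are far from one another. In *diversity maximization*, the dataset is a set $S$ of $n$ points in a metric space, and we seek $k$ points that maximize some function of their distances. In *Diversity Maximization under Matroid Constraint* (DMMC), these points must also be independent in a given matroid. This models requirements such as quotas on topics or on demographic groups.

It is often unclear which diversity function, or which $k$, an application needs. In the unconstrained problem, much of this choice can be avoided. Gonzalez's algorithm GMM [16] repeatedly selects the point farthest from those already selected. Every prefix of its output is a constant-factor approximation for minimum distance, spanning tree weight, tour length, and their versions with several trees or tours [11, 19, 26].

The greedy rule fails under a matroid constraint, since an early choice may lie next to the only candidate of another category. The known algorithms treat one objective and one value of $k$ at a time. In this paper we show that the simultaneous guarantee of GMM nevertheless extends to all matroids.

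### 1.1 Related work

Without constraints, GMM has ratio $1/2$ for minimum distance [26]. Halldórsson, Iwano, Katoh and Tokuyama [19] proved ratios $1/4$ for trees and $1/3$ for tours, and showed that constant ratios above $1/2$ are NP-hard for both. Chandra and Halldórsson [11] treated $t$ trees and $t$ tours.

Under a matroid constraint, local search approximates the sum of distances within $1/2-\epsilon$ [1, 9]. Our starting point is the work of Ceccarello, Pietracaprina and Pucci [10]. They build $(1-\epsilon)$-coresets for five objectives, including trees and tours. The coresets are small for partition and transversal matroids in bounded doubling dimension, and the tree and tour problems are then solved by exhaustive search. They leave minimum distance open. The framework of Gupta, Nagarajan and Ravi [18] gives a logarithmic approximation for the related problem of finding the independent set with the heaviest minimum Steiner tree.

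Minimum distance has since been studied for partition matroids with $g$ categories. The polynomial-time algorithms of [2, 3, 25] that meet the quotas exactly in general metrics lose a factor nearly linear in $g$. Mahabadi, Narayanan and Sivashankar [22] obtain ratio $1/6$ in time $2^{O(g2^g)}\mathrm{poly}(n)$. Other recent work uses local search [6], or rounds the ball relaxation of [2] by Haxell-type augmentation [24]. We know of no earlier simultaneous guarantee for these objectives under matroid constraints, even as an existence statement.

### 1.2 Our contribution

Call an independent $k$-set *$\alpha$-universal* if, for every $t<k$, its lightest $t$-tree spanning forest weighs at least $\alpha$ times that of any independent $k$-set. Such a set approximates all the objectives in Table 1 at once. Our main result (Theorem 4) holds for every finite metric and every matroid.

- Some ordered base has only $1/6$-universal prefixes. For each fixed $k$, a $1/4$-universal set exists, which matches the ratio of GMM for unconstrained trees.
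- An ordered base with only $1/170$-universal prefixes can be found in deterministic polynomial time.

The ordering is obtained by running ordinary GMM inside a suitable base. That base is therefore a coreset on which the matroid constraint has disappeared.

We construct the base by visiting the distance scales from small to large. At each scale we establish a certificate and then insert only points that are isolated at that scale. Later exchanges may remove any point, but a component count extracted from the certificate can never decrease. This reduces the whole task to approximating minimum distance, for which we supply a self-contained algorithm.

Section 5 gives limits. Universality with a constant above $1/2$ is impossible, and the sum of distances cannot be added to the table. Moreover, unless P = NP, neither the tree nor the cycle objective admits the ratio $1/2-\epsilon$ known for the sum, once $\epsilon$ is small enough.

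Several tools come from earlier work. Simultaneous approximation through prefix sums follows Goel and Meyerson [14]. Our charging of forest edges is a moat argument in the style of [15], and the number of non-isolated points is the progress measure of [22]. We round the ball relaxation [2, 24] through a half-integral solution, as is done for matroid median [21]. Lemma 3 is an algorithmic statement of the type proved by Haxell [20] and by Aharoni and Berger [4]; see also [17]. Its proof combines an auction [8] with the doubling rule for evictions from streaming matching [13].

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 identifies the bases that yield universal orderings, and Section 4 constructs them. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Matroids

Let $\mathcal M$ be a matroid on $S$ of rank $h\ge2$. For algorithmic statements, distances are rational and $\mathcal M$ is given by an independence oracle. We write $P(\mathcal M)$ for the convex hull of the incidence vectors of independent sets, and $y(A)=\sum_{v\in A}y_v$. We use the following standard facts [27].

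**Fact 1 (Edmonds).** For two matroids on the same ground set, $P(\mathcal M_1)\cap P(\mathcal M_2)$ is the convex hull of their common independent sets. A largest common independent set can be found in polynomial time. A linear function can be optimized in polynomial time over $P(\mathcal M_1)$ subject to additional explicit linear constraints.

**Fact 2 (Rado).** Given an indexed family of subsets of a matroid's ground set, the subfamilies that have an independent system of distinct representatives form a matroid. Independence in it can be tested, and representatives found, in polynomial time.

**Fact 3 (greedy).** If the elements are ordered by nondecreasing weight, those not spanned by their predecessors form a minimum-weight base.

### 2.2 Problem definition

Let $d$ be the metric and $\Delta$ its diameter. Balls are open: $B(A,r)=\{v:d(v,A)<r\}$, with $B(\emptyset,r)=\emptyset$. A set is *$r$-separated* if its pairwise distances are at least $r$. The graph $G_r(X)$ joins the points of $X$ at distance less than $r$, and $c_r(X)$ is its number of components.

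For $|X|=k$ and $1\le t<k$, let $w_t(X)$ be the minimum weight of a spanning forest of $X$ with $t$ trees. By Kruskal's algorithm, $w_t(X)$ is the sum of the $k-t$ shortest edges of a minimum spanning tree, and exactly $c_r(X)-1$ edges of that tree have length at least $r$. Hence
$$w_t(X)=\int_0^\infty \max\{c_r(X)-t,\,0\}\,dr. \tag{1}$$

**Definition 1.** An independent set $Z$ is *$\alpha$-universal*, for $0<\alpha\le1$, if $w_t(Z)\ge\alpha\,w_t(O)$ for every independent $O$ with $|O|=|Z|$ and every $1\le t<|Z|$.

| Problem | Diversity function | Ratio of an $\alpha$-universal set |
|---|---|---|
| min-DMMC | minimum pairwise distance | $\alpha$ |
| tree-DMMC | minimum spanning tree weight | $\alpha$ |
| $t$-trees-DMMC | $w_t$ | $\alpha$ |
| cycle-DMMC | shortest tour length | $\alpha/2$ |
| $t$-cycles-DMMC | least total length of $t$ tours partitioning the set | $\alpha/2$ |
| $f$-DMMC | $f$ of the minimum spanning tree's edge lengths | $\alpha$ |

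*Table 1. Here $f:\mathbb R_{\ge0}^{k-1}\to\mathbb R_{\ge0}$ is any nondecreasing, symmetric, concave function, such as the geometric or harmonic mean. Tours on one or two points are allowed.*

**Lemma 1.** An $\alpha$-universal set attains all the ratios in Table 1.

*Proof.* The first three functions are $w_{k-1}$, $w_1$ and $w_t$. The least length of $t$ tours lies between $w_t$ and $2w_t$, which gives the next two rows.

For the last row, let $a$ and $b$ be the edge-length vectors of the universal set and of a competitor. For each $j$, the $j$ smallest entries of $a$ sum to at least the $j$ smallest entries of $\alpha b$. By the standard characterization of weak majorization [23], $a$ dominates, coordinatewise, a convex combination of permutations of $\alpha b$. Thus $f(a)\ge f(\alpha b)\ge\alpha f(b)$. ∎

We also need the basic property of GMM, which holds because its successive insertion distances do not increase.

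**Fact 4.** Let $Z$ be a nonempty prefix of the GMM ordering of $X$, and let $\rho=\max_{x\in X}d(x,Z)$. Then $Z$ is $\rho$-separated.

## 3 Bases as coresets

Fix $\beta\ge1$. Let $I_r(X)$ be the set of isolated vertices of $G_r(X)$, and let $N_r(X)=X\setminus I_r(X)$.

**Definition 2.** A base $X$ is *$r$-stable* if every independent, $2\beta r$-separated subset of $S\setminus B(N_r(X),r)$ has at most $|I_r(X)|$ points.

We will not need a base that is stable at all scales together. It suffices that the base descends from a stable one at each scale.

**Definition 3.** An *$r$-move* replaces a base $X$ by a base $X-x+v$, where $d(v,X)\ge r$. A base is *$\beta$-swept* if, for every $r\in(0,\Delta]$, it can be obtained from some $r$-stable base by zero or more $r$-moves.

A move may destroy stability. The next lemma describes what it preserves. Given a labeling $\lambda$ of $S$, let $q_{r,\lambda}(X)$ be the number of components of $G_r(X)$ after deleting all edges whose endpoints have different labels.

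**Lemma 2.** Let $X$ be $\beta$-swept, let $O$ be independent, and let $0<r\le\Delta$ and $s\ge2\beta r$. Suppose that, for every component $C$ of $G_s(O)$, all points of $B(C,r)$ have label $C$. Then $q_{r,\lambda}(X)\ge c_s(O)$.

*Proof.* Let $W$ be an $r$-stable base from which $X$ is obtained by $r$-moves. Call a component $C$ of $G_s(O)$ *near* if $B(C,r)$ meets $N_r(W)$, and *far* otherwise.

Choose one point from each far component. These points are independent, $s$-separated, and outside $B(N_r(W),r)$. By stability there are at most $|I_r(W)|$ far components.

Each point of $I_r(W)$ is a singleton component counted by $q_{r,\lambda}(W)$. Each near component $C$ supplies a point of $N_r(W)$ with label $C$. These points have distinct labels, so they lie in distinct further components. Hence $q_{r,\lambda}(W)\ge c_s(O)$.

An $r$-move deletes one vertex, which lowers the number of components by at most one. It then adds an isolated vertex, which raises the number by one. Therefore $q_{r,\lambda}(X)\ge q_{r,\lambda}(W)$. ∎

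The labeling may depend on the final base. We use this freedom to handle prefixes.

**Theorem 1.** A $\beta$-swept base $X$ is $\frac1{2\beta+2}$-universal. Every prefix of its GMM ordering is $\frac1{\max\{2\beta,4\}+2}$-universal.

*Proof.* Let $Z$ be a prefix of size $k$, with $\rho$ as in Fact 4. Put $\gamma=2\beta$ if $Z=X$, and $\gamma=\max\{2\beta,4\}$ otherwise. Define $\pi:S\to S$ by sending each point of $X$ to a nearest point of $Z$ and fixing all other points. Then $d(v,\pi(v))\le\rho$ for all $v$, and $\pi$ fixes $Z$.

Fix an independent $k$-set $O$ and an integer $1\le t<k$. Let $F$ be a lightest $t$-tree spanning forest of $Z$, and write $|e|$ for the length of an edge.

For $s>0$, set $\lambda_s(v)=C$ if $C$ is a component of $G_s(O)$ with $d(\pi(v),C)<s/2$. Set $\lambda_s(v)=\bot$ if there is no such component. This is well defined because distinct components are at distance at least $s$. Call an edge $e\in F$ *active at $s$* if $|e|\ge s/\gamma$ or its endpoints have different labels. We claim that
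$$c_s(O)\le t+|\{e\in F: e\text{ is active at }s\}|. \tag{2}$$

If $s>\Delta$, then $c_s(O)=1$ and (2) holds. Otherwise let $r=s/\gamma$. If $r\le\rho$, all $k-t$ edges of $F$ are active by Fact 4, and (2) holds again.

Suppose that $r>\rho$. Then $r+\rho\le s/2$, because either $\rho=0$ and $\gamma\ge2$, or $\gamma\ge4$. Every point of $B(C,r)$ therefore has label $C$, and Lemma 2 gives $c_s(O)\le q_{r,\lambda_s}(X)$. In the graph defining $q_{r,\lambda_s}(X)$, each $x\in X\setminus Z$ is adjacent to $\pi(x)$, since the two have the same label and are at distance at most $\rho<r$. This graph also contains every inactive edge of $F$. Its number of components is thus at most the right-hand side of (2), proving the claim.

We now bound the set of $s$ at which an edge $e=uv$ is active. The first condition requires $s\le\gamma|e|$. For the second, suppose $a=d(u,O)\le d(v,O)$. If $s\le2a$, both labels are $\bot$. If $s>2a+2|e|$, both endpoints are at distance less than $s/2$ from the same point of $O$, so their labels agree. Hence $e$ is active on a set of measure at most $(\gamma+2)|e|$. Integrating (2) and using (1),
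$$w_t(O)\le(\gamma+2)\sum_{e\in F}|e|=(\gamma+2)\,w_t(Z). \qquad ∎$$

## 4 DMMC algorithms

We construct a swept base using a subroutine that works at a single scale.

**Definition 4.** A *$\beta$-packer* takes $U\subseteq S$ and $\delta>0$. It returns an independent $\delta$-separated subset of $U$ that is at least as large as every independent $\beta\delta$-separated subset of $U$.

Subsection 4.1 reduces our problem to packing. Subsections 4.2 and 4.3 give a polynomial-time packer, and Subsection 4.4 combines the results.

### 4.1 Constructing a swept base

Call a positive number *critical* if it equals $d(u,v)$ or $d(u,v)/(2\beta)$ for some $u,v\in S$.

> **Algorithm 1: SWEEP**
>
> Start with any base $X$. For each critical $r$, in increasing order:
> 1. Set $N\leftarrow N_r(X)$.
> 2. Let $Y$ be the packer's output for $U=S\setminus B(N,r)$ and $\delta=2r$.
> 3. While some $v\in Y$ has $d(v,X)\ge r$, replace $X$ by a base $X-x+v$ with $x\in X\setminus Y$.
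> 4. If $N_r(X)\ne N$, return to Step 1.
>
> Return $X$.

**Theorem 2.** Given a $\beta$-packer, SWEEP returns a $\beta$-swept base, using $O(n^2h)$ calls to the packer and polynomial additional time.

*Proof.* The exchange in Step 3 exists, since the independent set $(X\cap Y)+v$ extends to a base within $X+v$. Each exchange is an $r$-move and increases $|X\cap Y|$, so Step 3 makes at most $h$ exchanges. An $r$-move never adds a point to $N_r(X)$. Hence each critical $r$ needs at most $h+1$ calls.

Consider the last iteration for $r$. At its end, every $v\in Y$ is at distance less than $r$ from some point of $X$. That point belongs to $I_r(X)$, because $v\notin B(N,r)$ and $N=N_r(X)$. Distinct points of $Y$ give distinct points of $I_r(X)$, because $Y$ is $2r$-separated. Thus $|Y|\le|I_r(X)|$, and the packer's guarantee shows that $X$ is $r$-stable. All later exchanges are $r$-moves too.

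For an arbitrary $r\in(0,\Delta]$, let $r'\ge r$ be the smallest critical number. Every distance $\ell$ satisfies $\ell<r$ exactly when $\ell<r'$, and $\ell<2\beta r$ exactly when $\ell<2\beta r'$. So the $r'$-stable base is also $r$-stable, and the subsequent exchanges are $r$-moves. ∎

### 4.2 Avoiding light conflicts

The following lemma will handle the regions in which a fractional solution is thinly spread. Consider a symmetric and reflexive *conflict* relation on the elements of a matroid, and let $\Gamma(e)$ be the set of elements in conflict with $e$.

**Lemma 3.** Let $\mathcal N$ be a matroid of rank $m$. Suppose that some convex combination $z$ of incidence vectors of spanning sets satisfies $z(\Gamma(e))\le1/4$ for all $e$. Then a base with no two distinct elements in conflict can be found in deterministic polynomial time.

*Proof.* We maintain an independent conflict-free set $A$, initially empty, with a price $p(a)$ for each $a\in A$. Every element $e$ also has a cost $b(e)$, initially zero. While $A$ is not a base, perform the following step.

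1. Choose $e\notin\mathrm{span}(A)$ of minimum cost, breaking ties by a fixed order.
2. Replace $A$ by $(A\setminus\Gamma(e))+e$, and set $p(e)=b(e)+1$.
3. Increase $b(f)$ by $2p(e)$ for every $f\in\Gamma(e)$.

We bound the number of steps using the potential
$$\Phi=\sum_{a\in A}p(a)-\sum_f z_f\,b(f).$$

Each element $a$ evicted by $e$ had earlier added $2p(a)$ to $b(e)$. The evicted prices therefore total at most $(p(e)-1)/2$, and the first sum grows by at least $(p(e)+1)/2$. The second sum grows by $2p(e)z(\Gamma(e))\le p(e)/2$. So each step increases $\Phi$ by at least $1/2$.

For an upper bound, define weights $\omega(a)=p(a)-1$ on $A$ and $\omega(f)=b(f)$ elsewhere. Thus $0\le\omega\le b$. Order the elements by $\omega$, with the same tie-breaking.

We claim that no element of $A$ is spanned by its predecessors. This holds when $e$ is chosen, since all its predecessors lie in $\mathrm{span}(A)$ and $e$ does not. While $e$ remains in $A$, its weight stays fixed and no other weight decreases, so it can only lose predecessors.

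By Fact 3, $A$ is contained in a minimum-weight base. Every spanning set thus has weight at least $\omega(A)$, and
$$\sum_{a\in A}p(a)-|A|=\omega(A)\le\sum_fz_f\,\omega(f)\le\sum_fz_f\,b(f).$$
Hence $\Phi\le m$, and there are at most $2m$ steps. All costs are integers below $3^{2m}$, so the running time is polynomial. ∎

### 4.3 A polynomial-time packer

**Theorem 3.** For every metric and matroid, there is a deterministic polynomial-time $84$-packer.

*Proof.* Restrict the metric and the matroid to $U$, and scale distances so that $\delta=1$. Solve the linear program
$$\max\ y(U)\quad\text{subject to}\quad y\in P(\mathcal M|U),\qquad y(B(v,42))\le1\quad(v\in U).$$
Let $j$ be the integer part of its optimum. The incidence vector of any independent $84$-separated set is feasible, so it suffices to find an independent $1$-separated set of size $j$.

Assume $j\ge1$, and scale $y$ down so that $y(U)=j$. Let $\mathcal M'$ be the truncation of $\mathcal M|U$ to rank $j$. Then $y\in P(\mathcal M')$.

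*Step 1: cells.* While some ball $B(v,2)$ has mass greater than $1/8$ outside the previously chosen balls, choose it and call $v$ a *center*. Link two centers if their distance is less than $10$, and call the connected components *groups*.

A group has at most seven centers. Otherwise, take a tree of links on eight centers. One of them is within four links of all the others, so its ball of radius $42$ contains eight chosen balls and has mass greater than $1$.

Consequently, each group $Q$ has a center within three links of all the others, and $y(B(Q,4))\le1$. Define a *cell* $K$ and its *core* $K^\circ$ as follows.

- If $y(B(Q,2))\le1/2$, let $K=B(Q,2)$ and $K^\circ=\emptyset$.
- Otherwise, let $K=B(Q,4)$ and $K^\circ=B(Q,2)$.

Let $L$ be the set of points outside all cells, which we call *light*. The construction ensures that:

- (a) $y(K)\le1$ and $y(K\setminus K^\circ)\le1/2$ for each cell;
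- (b) distinct cells are at distance at least $2$;
- (c) every core point is at distance at least $2$ from every light point;
- (d) $y(B(v,2)\cap L)\le1/8$ for every $v$.

*Step 2: a pair of bases.* Let $\widehat{\mathcal M}=\mathcal M'\oplus\mathcal M'$. Its elements are two copies of each point, and its bases are pairs of bases of $\mathcal M'$. Copies inherit distances and membership in cells and in $L$. Let $\hat y$ assign $y_v$ to each copy of $v$.

Call a base of $\widehat{\mathcal M}$ *admissible* if it has at most two elements in each cell $K$, of which at most one is outside $K^\circ$. These capacities define a laminar matroid, whose polytope contains $\hat y$ by (a). Since $\hat y$ has total mass $2j$, Fact 1 shows that it is a convex combination of admissible bases.

We seek an admissible base whose light elements are $2$-separated. Form a family containing, for each cell, the set of copies in $K$ and the set of copies in $K^\circ$. Add a singleton for each light element. The admissible bases are exactly the independent systems of distinct representatives of $2j$ members of this family.

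Take the matroid of Fact 2 on this family, and contract all members arising from cells. The result is a matroid $\mathcal N$ on the light elements, with two properties:

- the light part of every admissible base spans $\mathcal N$;
- every base of $\mathcal N$ extends, in polynomial time, to an admissible base using only cell elements.

By the first property, the restriction $z$ of $\hat y$ to the light elements is a convex combination of spanning sets of $\mathcal N$. Let two light elements conflict when their distance is less than $2$. By (d), $z(\Gamma(e))\le1/4$. Lemma 3 and the second property now give an admissible base $(B_1,B_2)$ whose light elements are $2$-separated.

*Step 3: a single base.* Join two of these $2j$ elements if their distance is less than $1$. We claim that every component has at most two elements.

Otherwise, some three elements are pairwise at distance less than $2$. At most one of them is light, and by (b) the others lie in a single cell. By admissibility, exactly two lie in that cell, and one of those is in its core. The third is light, contradicting (c).

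The vector $(\mathbf 1_{B_1}+\mathbf 1_{B_2})/2$ therefore has mass at most $1$ on each component of $G_1(B_1\cup B_2)$. It also lies in $P(\mathcal M')$ and has total mass $j$. Fact 1 yields a base of $\mathcal M'$ inside $B_1\cup B_2$ with at most one point per component. This base is $1$-separated. ∎

### 4.4 Final algorithms

**Theorem 4.** Let $\mathcal M$ be any matroid of rank $h\ge2$ on a finite metric space.

1. Some base has an ordering all of whose prefixes are $1/6$-universal.
2. For each $2\le k\le h$, a $1/4$-universal set of size $k$ exists.
3. Given rational distances and an independence oracle, an ordered base all of whose prefixes are $1/170$-universal can be computed in deterministic polynomial time.

*Proof.* Exhaustive search is a $1$-packer, so Theorems 1 and 2 give the first statement. For the second, truncate the matroid to rank $k$ and use the guarantee for the whole base. For the third, run SWEEP with the packer of Theorem 3 and then apply GMM. ∎

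The reduction benefits from any algorithm for minimum distance. A $1/\beta$-approximation for min-DMMC gives a $\beta$-packer: run it on $U$ for every size, and keep the largest $\delta$-separated output. For $\beta\ge2$, this yields an ordering with factor $1/(2\beta+2)$.

## 5 Lower bounds

### 5.1 Limits of universality

**Theorem 5.** For every constant $\alpha>1/2$, there is an instance with a partition matroid that has no $\alpha$-universal base. Moreover, even without constraints, no positive constant ratio can be guaranteed simultaneously for minimum distance and for the sum of distances.

*Proof.* Take $k-1$ points at mutual distance $2$, each in its own category. A last category contains two points $u$ and $v$, and all quotas are one. Point $u$ is at distance $1$ from every other point. Point $v$ is at distance $\epsilon$ from one of the first $k-1$ points, and at distance $2$ from the rest of them.

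The base containing $u$ has minimum distance $1$ and tree weight $k-1$. The base containing $v$ has minimum distance $\epsilon$ and tree weight $2k-4+\epsilon$. Taking $k$ large and $\epsilon$ small proves the first statement.

For the second, take two clusters of $k$ points, with internal distances $1$ and $\epsilon$, respectively, and all cross distances equal to $k$. A $k$-set with two points in the second cluster has minimum distance $\epsilon$, against an optimum of at least $1$. Any other $k$-set has sum of distances $O(k^2)$, against an optimum of $\Omega(k^3)$. ∎

### 5.2 Trees and cycles are harder than sums

We use two known gap problems. Both are NP-hard under polynomial-time reductions from SAT.

**Fact 5 [5].** For some constant $D$, given a graph $H$ of maximum degree at most $D$ and a positive integer $s\le|V(H)|$, it is NP-hard to distinguish whether $H$ has a stable set of size $s$ or none larger than $s/20$.

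**Fact 6 [7, 12].** For every constant $\eta>0$, given a graph $J$ partitioned into nonempty cliques $V_1,\dots,V_m$, it is NP-hard to distinguish whether $J$ has a stable set of size $m$ or none larger than $\eta m$.

Here a stable set of a graph is a set of pairwise nonadjacent vertices.

**Theorem 6.** There is a constant $c>0$ such that approximating either tree-DMMC or cycle-DMMC within $1/2-c$ is NP-hard, even for partition matroids and distances in $\{1,2,3\}$.

*Proof.* Let $\kappa=D(D+1)$ and $\eta=1/(80\kappa)$. Reduce the same formula to instances $(H,s)$ and $J$. We may assume $s\ge|V(H)|/(D+1)$, since $H$ always has a stable set that large. Put $A=sm$ and $B=2|E(H)|m$, so that $B\le\kappa A$.

Create two kinds of points.

- For $i\in V(H)$ and $1\le u\le m$, create $a(i,u)$. These points form one category, with quota $A$.
- For $e\in E(H)$, $\ell\in\{1,2\}$, $i\in e$ and $\sigma\in V(J)$, create $b(e,\ell,i,\sigma)$. For each $(e,\ell,u)$, the points with $\sigma\in V_u$ form a category with quota one.

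Join $a(i,u)$ to $b(e,\ell,i,\sigma)$ when $\sigma\in V_u$. Join $b(e,\ell,i,\sigma)$ to $b(e',\ell',i,\sigma')$ when $\sigma\sigma'\in E(J)$. Use the shortest-path metric of this graph, capped at $3$, and let $k=A+B$.

Suppose the formula is satisfiable. Take a stable set $I$ of size $s$ in $H$, and a stable set $\{\sigma_u\in V_u\}$ in $J$. Select all $a(i,u)$ with $i\in I$. In category $(e,\ell,u)$, select a point with $\sigma=\sigma_u$ and $i\notin I$.

Every selected $a$-point is at distance $3$ from all other selected points, and the selected $b$-points are $2$-separated. Thus every tour has length at least $3A+2B$, and every spanning tree weighs at least $3A+2B-3$.

Suppose the formula is unsatisfiable, and consider any base. For each $(\ell,u)$, the indices $i$ chosen in the categories $(e,\ell,u)$ form a vertex cover of $H$, which misses at most $s/20$ vertices. Hence all but $A/10$ of the selected $a$-points have a selected neighbor for each value of $\ell$.

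Place each such $a$-point between two of these neighbors. The resulting paths are disjoint, because a $b$-point has only one $a$-neighbor. Regard the remaining selected $b$-points as one-point paths, and merge paths with adjacent endpoints for as long as possible.

Now choose one endpoint from each path. These are pairwise nonadjacent $b$-points. For each of the $4|E(H)|$ triples $(e,\ell,i)$, their values of $\sigma$ are distinct and form a stable set of $J$. So at most $4|E(H)|\eta m=2\eta B$ paths remain.

Concatenating these paths and the leftover $a$-points gives a tour of length at most
$$A+B+2(A/10+2\eta B)\le B+5A/4=:T.$$
The same concatenation, without the closing edge, gives a spanning tree of weight at most $T-3$. Both can be constructed from the base in polynomial time.

Finally, $3A+2B=2T+A/2\ge\bigl(2+\frac1{2\kappa+3}\bigr)T$. Subtracting $3$ from both values only increases their ratio. For sufficiently small $c$, a $(1/2-c)$-approximate base for a satisfiable formula therefore has no such tour (respectively, tree). Attempting the construction above on that base decides satisfiability. ∎

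## 6 Conclusions

Every matroid on a finite metric space has a base on which unconstrained farthest-first traversal approximates all the objectives of Table 1, for all solution sizes at once. Such a base can be found in polynomial time, with no assumption on the dimension.

The best constants remain open. For a fixed size, the existential constant lies between $1/4$ and $1/2$, and the algorithmic constant $1/170$ would improve with any better packer. Our algorithm solves linear programs over the entire input. It would be valuable to obtain a universal ordering with work linear in $n$, or in the streaming and MapReduce settings of [10].

## References

1. Z. Abbassi, V. Mirrokni, M. Thakur. Diversity maximization under matroid constraints. KDD, 2013.
2. R. Addanki, A. McGregor, A. Meliou, Z. Moumoulidou. Improved approximation and scalability for fair max-min diversification. ICDT, 2022.
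3. F. Adriaens, N. Tatti. Fair diversity maximization with few representatives. KDD, 2025.
4. R. Aharoni, E. Berger. The intersection of a matroid and a simplicial complex. *Trans. AMS*, 2006.
5. N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Comput. Complexity*, 1995.
6. M. Ansari et al. Fair diversity maximization via local search. arXiv:2610.04404, 2026.
7. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
8. D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*, 1988.
9. A. Borodin, H. C. Lee, Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. PODS, 2012.
10. M. Ceccarello, A. Pietracaprina, G. Pucci. A general coreset-based approach to diversity maximization under matroid constraints. arXiv:2002.03175, 2020.
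11. B. Chandra, M. Halldórsson. Approximation algorithms for dispersion problems. *J. Algorithms*, 2001.
12. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.
13. J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, J. Zhang. On graph problems in a semi-streaming model. *Theor. Comput. Sci.*, 2005.
14. A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.
15. M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.
16. T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 1985.
17. A. Graf, P. Haxell. Finding independent transversals efficiently. *Combin. Probab. Comput.*, 2020.
18. A. Gupta, V. Nagarajan, R. Ravi. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. *ACM Trans. Algorithms*, 2016.
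19. M. Halldórsson, K. Iwano, N. Katoh, T. Tokuyama. Finding subsets maximizing minimum structures. *SIAM J. Discrete Math.*, 1999.
20. P. Haxell. A note on vertex list colouring. *Combin. Probab. Comput.*, 2001.
21. R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, B. Saha. The matroid median problem. SODA, 2011.
22. S. Mahabadi, S. Narayanan, V. Sivashankar. Local search for fair max-min diversification. arXiv:2609.36513, 2026.
23. A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
24. J. Mestre, L. K. Trinh, A. Wirth. Rounding the ball LP for fair max-min diversification. arXiv:2609.34269, 2026.
25. Z. Moumoulidou, A. McGregor, A. Meliou. Diverse data selection under fairness constraints. ICDT, 2021.
26. S. S. Ravi, D. Rosenkrantz, G. Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.*, 1994.
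27. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
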